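# Lifetime of the Stochasticity of Deterministic Gradient Descent: Large Learning Rate for Random Multiscale Objective Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Tao showed that deterministic gradient descent (GD) on an objective with a micro-scale $\epsilon$ can behave like a noisy iteration, and proposed $\epsilon\lesssim\eta\ll1$ as the range of learning rates where this happens. This article determines how long the behavior lasts during the descent when the micro-scale is a smooth stationary Gaussian process in one dimension. After about $(\eta/\epsilon)^3/\ln(\eta/\epsilon)$ iterations, a rare flat well captures the orbit forever. As a result, GD makes no macroscopic progress when $\eta^4\ll\epsilon^3\ln(\eta/\epsilon)$, and this threshold is sharp. The final state has a universal law. GD becomes the logistic map with parameter $1+s$, where $s$ is the learning rate times the curvature of the well, and $s$ has limiting density $\frac{2}{27}s(1+s)$ on $(0,3)$. In particular, below the threshold GD converges to a local minimizer with probability tending to $28/81$, even though $\eta/\epsilon\to\infty$.

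## 1 Introduction

A large learning rate (LR) is often credited with helping gradient descent (GD) ignore small features of a loss. Kong and Tao [2020] gave a mechanism for this. They considered objectives $f=f_0+f_{1,\epsilon}$, where $f_{1,\epsilon}$ oscillates on a length scale $\epsilon$ and has a gradient of order one. When the LR $\eta$ is too large to resolve the oscillations, their gradient acts like noise, and GD resembles the stochastic map
$$\hat\varphi(x)=x-\eta f_0'(x)+\eta\xi .$$
For strongly convex and smooth $f_0$, this map converges to a distribution concentrated at the minimizer.

Their comparison of the two maps sends $\epsilon\to0$ at fixed $\eta$. Their proposed picture is broader. Since chaos begins at $\eta\sim\epsilon$, microscopic minima should be escaped throughout the range $\epsilon\ll\eta\ll1$. We ask how much of this range can be covered by a theorem.

Their examples are mostly periodic or quasiperiodic, but they motivate the micro-scale by noise in the training data. We therefore take it to be random. A random landscape has wells of every curvature, so a few wells are flat enough to hold GD at any LR. We show that:

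- GD behaves like $\hat\varphi$ until it lands in such a well, at a random time whose limit law is explicit;
- capture precedes any macroscopic progress for every $\eta=\epsilon^\alpha$ with $3/4\le\alpha<1$, and for no smaller $\alpha>0$;
- the dynamics after capture has a limit law that depends neither on $f_0$ nor on the covariance of the micro-scale.

### 1.1 Main Results

Let
$$f(x)=f_0(x)+\epsilon\,g(x/\epsilon),\qquad x_{n+1}=x_n-\eta f'(x_n).$$
The landscape $g$ is drawn once and the iteration is deterministic. All probabilities refer to $g$.

**Condition A.** $g$ is a centered stationary Gaussian process on $\mathbb R$ whose covariance vanishes outside $[-1,1]$. Its spectral density $S$ satisfies $\int\omega^{14}S(\omega)\,d\omega<\infty$ and $S(\omega)\ge c(1+|\omega|)^{-2m}$ for some $c>0$ and some integer $m$. In particular $g$ has $\mathcal C^6$ paths.

**Condition B.** $f_0\in\mathcal C^m(\mathbb R)$ tends to $+\infty$ at infinity. The initial point $x_0$ is fixed, and $f_0'(x_0)\ne0$.

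**Example 1.** The Fourier transform of $(1-|y|)_+^2$ is $4(\omega-\sin\omega)/\omega^3\asymp(1+|\omega|)^{-2}$. Hence the 8-fold convolution of $(1-8|y|)_+^2$ is a covariance satisfying Condition A, with $m=8$.

**Notation.** We write $L=\eta/\epsilon$ and $\ell=\ln L$. All limits are taken as $\eta\to0$ and $L\to\infty$. The macroscopic gradient flow is the solution of $\dot X=-f_0'(X)$, $X(0)=x_0$.

**Theorem 1** (informal version of Thm. 5(i) and Cor. 6). *GD follows the flow $X$ until it is captured by a microscopic well. The capture rate per iteration at $x$ is asymptotically $\kappa(f_0'(x))\,\ell/L^3$, with $\kappa$ explicit. If $\eta^4\ll\epsilon^3\ell$, then $\sup_{n\ge0}|x_n-x_0|\to0$ in probability. If $\eta^4\gg\epsilon^3\ell$, then GD follows $X$ on every bounded interval of flow time.*

**Theorem 2** (informal version of Thm. 5(ii)). *Suppose $\eta^4=\mathcal O(\epsilon^3\ell)$, and let $x_*$ be the minimizer of the capturing well. The sharpness $s=\eta f''(x_*)$ has the limit law*
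$$\pi(ds)=\tfrac{2}{27}\,s(1+s)\,ds,\qquad 0<s<3 .$$
*In the well, GD is asymptotically the logistic map $u\mapsto(1+s)u(1-u)$. The probability that GD converges tends to $\pi((0,2))=28/81$.*

Here is a heuristic derivation of the constants, with lengths measured in units of $\epsilon$. Let $a$ be the local value of $f_0'$, and let $p(a)$ be the density of $(g'(0),g''(0),g'''(0))$ at $(-a,0,0)$. By the Kac–Rice formula, minima with sharpness $s$ and small third derivative $w$ have intensity $L^{-2}p(a)\,s\,ds\,dw$.

Near such a minimum, GD is a logistic map with parameter $1+s$. If $s<3$, it has an invariant interval of length $2(1+s)/(L|w|)$. This description is valid for $L^{-1/2}\ll|w|\ll1$. The invariant intervals therefore occupy a fraction
$$\frac{p(a)}{L^3}\int_0^3 2s(1+s)\,ds\int_{L^{-1/2}<|w|<1}\frac{dw}{|w|}=27\,p(a)\,\frac{\ell}{L^3}$$
of the line. Writing $\lambda_j=\operatorname{Var}g^{(j)}(0)$, we accordingly define
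$$\kappa(a):=27\,p(a)=\frac{27}{\sqrt{(2\pi)^3\lambda_2(\lambda_1\lambda_3-\lambda_2^2)}}\exp\Big(-\frac{\lambda_3\,a^2}{2(\lambda_1\lambda_3-\lambda_2^2)}\Big).$$

Most of the proof consists of showing that nothing else stops the orbit. The competing mechanisms include degenerate wells, attracting cycles, and long stays near repelling Cantor sets. Moreover, the orbit returns near its own past roughly once in $L$ steps, far more often than it is captured. We use two estimates. A volume bound in both position and parameter handles what happens near a single point. A chain of conditional moment bounds handles the returns.

### 1.2 Related work

The closest work is Kong and Tao [2020], from which we take the multiscale model and the comparison with $\hat\varphi$. They also construct specially tuned objectives intended to have no nondegenerate invariant distribution, and they observe unimodal dynamics inside a well when $\eta\sim\epsilon$. Here no tuning is needed, and unimodal dynamics appears when $\eta/\epsilon\to\infty$. Later work studies GD with added chaotic perturbations [Lim et al., 2022], multiscale structure in network losses [Ma et al., 2022], and sufficient conditions for escaping or avoiding a given minimum [Mohtashami et al., 2023].

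Linear stability restricts the minima that attract GD to $s\le2$ [Wu et al., 2018], and networks are observed to train near this bound [Cohen et al., 2021]. Liang and Montúfar [2025] show that the final sharpness can depend chaotically on the initialization. Chouza et al. [2018] analyze one GD step in a Gaussian field. We know of no earlier limit law for the capture time or the selected sharpness in a multiscale landscape.

Our iteration is also a deterministic walk in a random environment. For walks built from expanding local maps, see Simula and Stenlund [2009], Aimino and Liverani [2020], and Dolgopyat and Karagulyan [2020]. Our maps have critical points, and these decide the outcome.

Several ingredients are classical. The description of small attracting windows by the quadratic family appears in Yorke et al. [1985]. The comparison of parameter and space derivatives in Lemma 8 is an elementary version of an idea of Jakobson [1981] and Benedicks and Carleson [1985]. Fractional moments are a standard way to control small denominators, as in Aizenman and Molchanov [1993].

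## 2 Theory

*All proofs are in Appendix A.*

We use the microscopic coordinate $y=x/\epsilon$. With $G=g'$, the iteration becomes
$$y_{n+1}=\varphi(y_n),\qquad \varphi(y)=y-LF(y),\qquad F(y)=f_0'(\epsilon y)+G(y).$$
A local minimizer $y_*$ has sharpness $s=LF'(y_*)$. Set $k=\lceil\ell^2\rceil$ and $r=\ell^{-2}$.

### 2.1 The traps: probability and shape

**Definition 1.** A point $y$ *lingers* if $|\varphi^n(y)-y|\le r$ for all $n\le3k$. For $\delta>0$, it is *$\delta$-trapped* if the following hold.

1. An interval of length at most $L^{-1/2}$ contains the whole orbit of $y$ and the local minimizer $y_*$ nearest to $y$.
2. In an affine coordinate that identifies this interval with $[0,1]$, $\varphi$ is $\delta$-close in $\mathcal C^2$ to $u\mapsto(1+s)u(1-u)$, where $s=LF'(y_*)$.
3. Either $s<2$ and the orbit converges to $y_*$, or $s>2$ and the orbit does not converge.

Both properties depend only on $F$ on $[y-1,y+1]$. For large $L$, a trapped point lingers. The next result shows that almost all lingering points are trapped.

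**Proposition 3** (probability of a trap). *Fix $\delta>0$ and an interval $B\subset(0,3)$. Uniformly for $\epsilon y$ in a compact set, with $a=f_0'(\epsilon y)$,*
$$\mathbb P(y\text{ lingers})=(\kappa(a)+o(1))\frac{\ell}{L^3},\qquad \mathbb P(y\text{ is $\delta$-trapped},\ s\in B)=(\kappa(a)\pi(B)+o(1))\frac{\ell}{L^3}.$$

### 2.2 The transient: no other obstruction

Let $d_n=\min_{i<n}|y_n-y_i|$, with $d_0=\infty$. Call $n$ *fresh* if $d_n>3$, and a *return* otherwise. At a fresh time, the landscape near $y_n$ is independent of everything GD has seen. Let $\mu$ be the first fresh time at which $y_n$ lingers. The relevant unit of time is
$$N=\min\{1/\eta,\ L^3/\ell\}.$$

**Proposition 4** (GD descends until it lingers). *Fix $T>0$ and let $H=\lceil2NT\rceil$. With probability tending to one, at most $NL^{-1/2}$ of the times $n\le\mu\wedge H$ are returns. Moreover, in probability,*
$$\frac1{\eta N}\max_{n\le\mu\wedge H}|x_n-X(\eta n)|\to0 .$$

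### 2.3 The limit law

Define the capture time
$$\tau=\inf\{n:\ |x_j-x_n|\le\epsilon\text{ for all }j\ge n\}.$$

**Theorem 5** (lifetime and final state). *Assume Conditions A and B. Suppose $N\eta\to b$ and $N\ell/L^3\to\theta$, so that $\max\{b,\theta\}=1$. Let $\mathcal T\in(0,\infty]$ have the law*
$$\mathbb P(\mathcal T>t)=\exp\Big(-\theta\int_0^t\kappa\big(f_0'(X(bt'))\big)\,dt'\Big).$$

*(i) $\tau/N\to\mathcal T$ in law on $[0,\infty]$. For each $T>0$, in probability,*
$$\frac1{\eta N}\max_{n\le NT}\big|x_n-X(\eta(n\wedge\tau))\big|\to0 .$$

*(ii) Suppose $\theta>0$. For each $\delta>0$, with probability tending to one, $\tau$ is finite and $y_\tau$ is $\delta$-trapped. If $s$ is the sharpness of this trap, the law of $(\tau/N,s)$ converges to $\operatorname{Law}(\mathcal T)\otimes\pi$. In particular,*
$$\mathbb P(\text{GD converges to a local minimizer})\to\frac{28}{81},\qquad\mathbb P(\text{GD does not converge})\to\frac{53}{81}.$$

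**Corollary 6** (sharp lower bound on the learning rate). *If $\eta^4/(\epsilon^3\ell)\to0$, then*
$$\frac{\epsilon^3\ell}{\eta^4}\,\sup_{n\ge0}|x_n-x_0|$$
*converges in law to an exponential variable with mean $|f_0'(x_0)|/\kappa(f_0'(x_0))$. If $\eta^4/(\epsilon^3\ell)\to\infty$, then $\max_{n\le T/\eta}|x_n-X(\eta n)|\to0$ in probability for every $T$.*

These are the cases $b=0$ and $\theta=0$ of Theorem 5.

**Remark 1.** Take $f_0=x^2/2$, $x_0=1$ and $\eta=\epsilon^\alpha$ with $3/4\le\alpha<1$. The stationary law of $\hat\varphi$ and the rescaled Gibbs distribution both concentrate at $0$. The entire orbit of GD concentrates at $1$.

**Remark 2.** Short runs do not reveal this failure. The first return occurs at time $i$ with probability $\mathcal O(i/L)$. Hence, with probability $1-\mathcal O(n^2/L)$, the first $n$ iterates of GD coincide exactly with those of $\hat\varphi$ driven by i.i.d. $\mathcal N(0,\lambda_1)$ noise.

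## 3 Scope of the results

The results do not contradict the theorems of Kong and Tao, whose comparison with $\hat\varphi$ takes $\epsilon\to0$ first. Those theorems also assume a bounded micro-scale gradient. On a compact set, ours is bounded only by $\mathcal O(\sqrt{\ln(1/\epsilon)})$ with high probability. What we rule out is an extension of their description to Gaussian landscapes below the threshold of Corollary 6.

Above the threshold we prove that GD descends, but we do not prove a Gibbs law near the minimizer. The analysis is one-dimensional. It gives no rate of convergence, and degenerate wells are suppressed only by a logarithmic factor.

## A Proofs

A quantity is *negligible* if it is $\mathcal O(L^{-j})$ for every $j$. Constants $c,C$ do not depend on $\eta$ or $\epsilon$, and $L$ is always taken large. For a subset of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

### A.1 On the Gaussian landscape

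Let $\mathbb P_a$ be the law under which $F=a+G$ for a constant $a$.

**Lemma 7** (Gaussian estimates).

*(a) On any given interval of length at most $L^6$, $|G^{(j)}|\le\ell/2$ for $0\le j\le3$, outside an event of negligible probability.*

*(b) Let $\sigma^2=\operatorname{Var}(G(y)\mid G(z_1),\dots,G(z_n))$. Let $d\le d'$ be the two smallest of the numbers $|y-z_i|\wedge1$, with missing values set to $1$. Then $\sigma\ge c\,d^m$. If at most two of the $z_i$ lie within distance $1$ of $y$, then $\sigma\ge c\,dd'$.*

*(c) Given $G'''$ on $[-1,1]$, the vector $(G(0),G'(0),G''(0))$ is Gaussian with a fixed nondegenerate covariance.*

*(d) Let $\epsilon y$ lie in a compact set and let $a=f_0'(\epsilon y)$. Uniformly over measurable sets $A$ of functions on $[-1,1]$, and up to negligible additive errors,*
$$\mathbb P(F(y+\cdot)\in A)=(1+o(1))\,\mathbb P_a(A),\qquad\mathbb P(F(y+\cdot)\in A)\le L^{o(1)}\,\mathbb P_0(A).$$

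*(e) The number $n_3$ of zeros of $G'''$ in $[-1,1]$ has a finite second moment.*

*Proof.* Part (a) follows from the Gaussian tail of a supremum over a unit interval and a union bound. For (e), a stationary Gaussian process with a spectral density and a finite fourth spectral moment has a square-integrable number of zeros on bounded intervals [Cramér and Leadbetter, 1967].

For the other parts we use the Cameron–Martin space of $g$ [Bogachev, 1998]. Its norm satisfies $\|h\|^2=C\int|\hat h|^2/S\le C'\|h\|_{H^m}^2$. Each $h$ in this space has an associated Gaussian variable $Z_h$, with variance $\|h\|^2$ and $\mathbb E[Z_hg(z)]=h(z)$. If $h'(z_i)=0$ for all $i$, then $Z_h$ is orthogonal to every $G(z_i)$, and Cauchy–Schwarz gives $\sigma\ge|h'(y)|/\|h\|$.

For the first bound in (b), take $h(z)=d\,\chi((z-y)/d)$, with $\chi$ smooth, supported in $(-1,1)$, and $\chi'(0)=1$. For the second, one of the annuli $j/4<|z-y|<(j+1)/4$, $j=1,2,3$, contains no $z_i$. Take a cutoff that falls from $1$ to $0$ across this annulus. Multiply it by $\int_y^z\prod_i(t-z_i)\,dt$, where the product runs over the points enclosed by the annulus.

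For (c), use the same inequality with $h'$ equal to an arbitrary quadratic polynomial on $[-1,1]$. It shows that every nonzero linear combination of the three variables has positive conditional variance.

For (d), the law of $g+h$ has density $\exp(Z_h-\|h\|^2/2)$ with respect to that of $g$. Splitting according to whether $Z_h-\|h\|^2>\ell^{2/3}\|h\|$ gives, for any event $A'$,
$$\mathbb P(g+h\in A')\le e^{\ell^{2/3}\|h\|+\|h\|^2/2}\,\mathbb P(g\in A')+e^{-\ell^{4/3}/2}.$$
On $[-1,1]$, the function $f_0'(\epsilon y+\epsilon\,\cdot)$ equals $h'$ for some $h$ with $\|h\|=\mathcal O(1)$. After subtracting $a$, we can take $\|h\|=\mathcal O(\epsilon)=\mathcal O(1/L)$. Apply the inequality to $\pm h$. ∎

Let $\mathcal F_n=\sigma(y_0,\dots,y_n)$. Each $y_i$ is a function of the values of $G$ observed before it. By induction, the law of $G$ given $\mathcal F_n$ is the usual Gaussian conditional law given $G(y_0),\dots,G(y_{n-1})$, with these points treated as fixed. This has three consequences.

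- Given $\mathcal F_n$, $y_{n+1}$ is Gaussian with standard deviation $L\sigma_n$, where $\sigma_n\le\sqrt{\lambda_1}$ obeys Lemma 7(b). In particular, almost surely no point is visited twice.
- If $n$ is fresh, then given $\mathcal F_n$, $G$ has its unconditional law on $[y_n-1,y_n+1]$.
- The values $G(y_n)$ at successive fresh times are i.i.d. $\mathcal N(0,\lambda_1)$. If there are finitely many, we extend the sequence by independent copies.

### A.2 On Proposition 3

By Lemma 7(d), it suffices to work under $\mathbb P_a$ with $y=0$. All estimates are uniform for bounded $a$. We prove a lower bound for trapping and an upper bound for lingering. Applying the lower bound to $B$ and to the components of $(0,3)\setminus B$ then gives both equalities.

#### A.2.1 Normal form and lower bound

Let $q_v(\zeta)=\zeta^2+v$. At a point $z$ with $w=F''(z)\neq0$, define
$$\zeta(z)=\tfrac12\varphi'(z),\qquad v(z)=\tfrac12\varphi''(z)(\varphi(z)-z)+\zeta(z)-\zeta(z)^2 .$$
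In the coordinate $\zeta=\zeta(z)+\frac12\varphi''(z)(\,\cdot-z)$, the quadratic Taylor polynomial of $\varphi$ at $z$ becomes $q_{v(z)}$. One unit of $\zeta$ has length $\Delta=2/(L|w|)$.

For fixed $w$, the map $(F(0),F'(0))\mapsto(v(0),\zeta(0))$ is a bijection with Jacobian $L^3|w|/4$. If $(v(0),\zeta(0))$ is bounded and $|w|\ge\ell L^{-1/2}$, then $F(0)$ and $F'(0)$ are $o(1)$. The integral of $dw/|w|$ over $\ell L^{-1/2}\le|w|\le1$ is $(1+o(1))\ell$, and the Gaussian density makes the contribution of $|w|\ge c$ bounded. Hence, for each bounded Borel set $\mathcal K\subset\mathbb R^2$,
$$\mathbb P_a\big((v(0),\zeta(0))\in\mathcal K,\ |F''(0)|\ge\ell L^{-1/2}\big)=\big(4p(a)\operatorname{area}(\mathcal K)+o(1)\big)\frac\ell{L^3}.\tag{1}$$

We recall the real dynamics of $q_v$. For $v>1/4$ every orbit is unbounded, and for $v<-2$ almost every orbit is unbounded [Henry, 1973]. For $-2<v<1/4$, write
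$$v=(1-s^2)/4,\qquad \beta=(1+s)/2,\qquad 0<s<3 .$$
The bounded orbits are then exactly those starting in $[-\beta,\beta]$. The substitution $\zeta=(1+s)(\frac12-u)$ turns $q_v$ on this interval into the logistic map with parameter $1+s$. The interior fixed point $(1-s)/2$ has multiplier $1-s$, and it attracts all of $(-\beta,\beta)$ if $s<2$.

Thus the set $\mathcal K_\infty$ of pairs $(v,\zeta)$ with bounded orbit has area element $\frac12s(1+s)\,ds$ and total area $27/4$.

Let $\mathcal K$ be a compact subset of $\{s\in\operatorname{int}B,\ s\ne2,\ |\zeta|<\beta\}$. Suppose the event in (1) holds and $|F'''|\le\ell$ on $[-1,1]$. In the coordinate $\zeta$, the third derivative of $\varphi$ is at most $L\ell\Delta^2\le4/\ell$. So $\varphi$ is $o(1)$-close to $q_v$ in $\mathcal C^2$ on bounded sets.

For small $\delta'>0$, uniformly on $\mathcal K$, the interval $[-\beta+\delta',\beta-\delta']$ contains $\zeta(0)$, and $q_v$ maps it into its interior. Indeed $v+\beta=\beta(2-\beta)>0$ and $q_v'(\beta)>1$. Therefore $\varphi$ preserves this interval, and has exactly one fixed point in it, with sharpness $s+o(1)$. This point is the nearest local minimizer, because $F''$ does not vanish on $|z|<L^{-1/2}$, while $\Delta=o(L^{-1/2})$.

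If $s<2$, compactness gives a bounded number of steps after which the orbit enters a neighborhood where $\varphi$ contracts to the fixed point. If $s>2$, the fixed point repels, so a convergent orbit would be eventually constant. That has probability zero.

Hence $0$ is $\delta$-trapped. Applying (1) and Lemma 7(a), and enlarging $\mathcal K$, gives
$$\mathbb P_a(0\text{ is $\delta$-trapped},\ s\in B)\ge(\kappa(a)\pi(B)-o(1))\,\ell/L^3 .$$

#### A.2.2 A deterministic escape estimate

**Lemma 8** (volume of long-lived orbits). *Let $I$ be a compact interval with $|I|\le1$. Let $\varphi=\psi+u$, where $\psi\in\mathcal C^1(I)$ and $u\in\mathbb R$ is a parameter. Put*
$$E=\{z\in I:|\psi'(z)|\le\Lambda\},\qquad S^n=\{z:\ z,\varphi(z),\dots,\varphi^n(z)\in I\}.$$
*Suppose $I\setminus E$ has at most $n_0$ components, $\Lambda\ge2n_0+1$, and $\Lambda'>\Lambda$.*

*(a) For each $u$, $|S^{k+n}\setminus E|\le|E\cap S^n|+2^{-k}$. If $|\psi'|\ge\Lambda'$ on $\varphi^{-1}(E\cap S^n)\setminus E$, the first term can be multiplied by $2n_0/\Lambda'$.*

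*(b) For each $z\in I$, $|\{u:z\in S^k\}|\le2|E|+2^{1-k}$. If we count only those $u$ with $|\psi'(\varphi(z))|\ge\Lambda'$, the first term can be multiplied by $n_0/(\Lambda'-1)$.*

*Proof.* (a) Taking a preimage within $I\setminus E$ multiplies measure by at most $n_0/\Lambda\le1/2$. The points of $S^{k+n}$ that first visit $E$ at time $j\in[1,k]$ therefore have measure at most $2^{-j}|E\cap S^n|$. Those that avoid $E$ through time $k$ have measure at most $2^{-k}$. Under the extra hypothesis, the factor for the step that enters $E$ is $n_0/\Lambda'$ instead of $1/2$.

(b) Write $z_j(u)=\varphi^j(z)$, so that $z_1'=1$ and $z_{j+1}'=\psi'(z_j)z_j'+1$. Prescribe the components of $I\setminus E$ that contain $z_1,\dots,z_{j-1}$. By induction, the corresponding parameters form an interval on which $z_j$ is monotone and $|z_j'|\ge(\Lambda-1)^{j-1}$.

There are at most $n_0^{j-1}$ prescriptions. So the parameters for which $z_j$ is the first of $z_1,z_2,\dots$ to lie in $E$ have measure at most $2^{1-j}|E|$. Those with $z\in S^k$ and no such visit through time $k$ have measure at most $2^{1-k}$. Under the extra hypothesis we have $j\ge2$, and one factor $\Lambda-1$ is replaced by $\Lambda'-1$. Sum over $j$. ∎

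#### A.2.3 Upper bound

Set
$$I=[0,1/\ell],\qquad\hat I=[-1/\ell,2/\ell],\qquad E_\Lambda=\{z\in\hat I:|\varphi'(z)|\le\Lambda\},\qquad V=|I|\,\ell/L^3 .$$
A lingering point of $[r,1/\ell-r]$ belongs to $S^{3k}$. By stationarity, and since $r=o(|I|)$, it suffices to prove
$$\mathbb E|S^{3k}|\le(27p(a)+o(1))\,V.\tag{2}$$

We apply Lemma 8 with $u=-LF(0)$. By Lemma 7(c), given $F'$ on $[-1,1]$, $u$ has density at most $C/L$. For any $\Lambda$ that is determined by $F'$ and allowed in Lemma 8, the two parts of that lemma give
$$\mathbb E\big[|S^{3k}|\ \big|\ F'\big]\le C|E_\Lambda|^2/L+C2^{-k}.\tag{3}$$

If $z,z'\in E_\Lambda$, then $F'(z)$ lies in a fixed interval of length $2\Lambda/L$. Also, the difference quotient of $F'$ between $z$ and $z'$ has modulus at most $2\Lambda/(L|z-z'|)$. Given $F'''$, these two variables are uniformly nondegenerate, by Lemma 7(c). So for $\Lambda\ge1$ determined by $F'''$,
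$$\mathbb E\big[|E_\Lambda|^2\ \big|\ F'''\big]\le C|I|\frac\Lambda L\int_0^1\min\Big\{1,\frac{\Lambda}{Lt}\Big\}dt\le C\Lambda^2LV.\tag{4}$$

Together, (3) and (4) give the right order in (2). To obtain the constant, fix $K\ge1$, $Q\ge40$, $n\ge1$ and $\Lambda_*>Q$.

**Step 1: the third derivative is moderate.** By Rolle's theorem, $I\setminus E_\Lambda$ has at most $2n_3+4$ components. Let
$$\mathcal U=\{1/K\le|F'''|\le K\text{ on }\hat I\}.$$
Use (3) and (4) with $\Lambda=4n_3+9$. The contribution of $\mathcal U^c$ to $\mathbb E|S^{3k}|$ is at most $CV\,\mathbb E[(1+n_3)^2;\mathcal U^c]+o(V)$. By Lemma 7(e), the last expectation tends to zero if $L\to\infty$ and then $K\to\infty$.

From now on we work on $\mathcal U$. There $\varphi'$ is strictly convex or strictly concave, so we may take $n_0=3$. By Lemma 7(a), we may also assume $|F''|\le\ell$ on $\hat I$.

**Step 2: degenerate wells contribute $o(V)$.** Let $\mathcal D$ be the event that $|F''|<\ell L^{-1/2}$ somewhere on $E_{\Lambda_*}$. On $\mathcal U\cap\mathcal D$, Taylor's formula for $F'$ shows that $E_{\Lambda_*}$ has diameter at most $C\ell L^{-1/2}$. Hence $|F''|\le C\ell L^{-1/2}$ on its convex hull. This gives a second bound on the difference quotient used in (4), so
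$$\mathbb E\big[|E_7|^2;\mathcal U\cap\mathcal D\big]\le\frac{C|I|}L\int_0^{C\ell L^{-1/2}}\min\Big\{\frac1{Lt},\ell L^{-1/2}\Big\}dt\le\frac{C|I|\ln\ell}{L^2}.$$
In this step $C$ depends on $K$ and $\Lambda_*$. By (3), the contribution of $\mathcal U\cap\mathcal D$ is $o(V)$. We now work on $\mathcal U\setminus\mathcal D$.

**Step 3: only one critical point matters.** Near any point of $E_{\Lambda_*}$, $F''$ changes by a factor $1+o(1)$ over distances $\mathcal O(\Delta)$. Thus each component of $E_{\Lambda_*}$ that meets $I$ contains exactly one zero $c$ of $\varphi'$. There are at most two such components.

Put $w=F''(c)$ and use the coordinate $\zeta$ based at $c$. The third derivative of $\varphi$ in this coordinate is at most $KL\Delta^2\le4K/\ell^2$. So $\varphi-q_{v(c)}=o(1)$ in $\mathcal C^2$ on bounded sets, uniformly in $u$. For $\Lambda\le\Lambda_*$, the component of $E_\Lambda$ at $c$ has endpoints $\zeta=\pm\Lambda/2+o(1)$.

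Put $A=\varphi(c)-c$, and call $c$ *active* if $|A|\le24K|w|$.

*The component of an inactive $c$ does not meet $S^k$.* Set $t_0=12K\max\{|w|,(|A|/L)^{1/3}\}$. If $z\in I$ and $t=|z-c|\ge t_0$, then
$$|\varphi(z)-c|\ge\frac{Lt^3}{6K}-\frac{L|w|t^2}2-|A|\ge\frac{Lt^3}{12K}\ge2t .$$
Since $t_0\ge L^{-1/2}$, such a point leaves $I$ within $\lceil\ell\rceil$ steps. If $c$ is inactive, every point of its component is mapped to distance at least $|A|-\mathcal O(\Delta)\ge|A|/2\ge t_0$ from $c$. This proves the claim.

*At most one critical point is active.* Suppose two are active, at distance $D$. Both have $|w|\le KD$, so $LD^2\ge\ell^2/K^2$. Integrating $\varphi'$ between them shows that their images differ by at least $LD^3/(12K)$. Since both are active, the images differ by at most $(1+48K^2)D$. This is impossible for large $L$.

Consequently, $S^k\cap E_{\Lambda_*}$ lies in the component of the active point. If no point is active, Lemma 8(a) gives $|S^{3k}|\le2^{-k}$.

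**Step 4: the active point has $|v(c)|>Q$.** Let $z\in E_7\cap S^{2k}$. Its coordinate satisfies $|\zeta|\le4$, so that of $\varphi(z)$ has modulus at least $Q-17\ge Q/2+1$. Since $\varphi(z)\in S^k$, Step 3 gives $\varphi(z)\notin E_Q$.

Lemma 8(a) gives $|S^{3k}|\le2|E_7\cap S^{2k}|+2^{-k}$. Integrate over $u$ using Lemma 8(b) with $\Lambda'=Q$, and then apply (4). This case contributes at most $CV/Q+o(V)$, with $C$ independent of $K,Q,n,\Lambda_*$.

**Step 5: the active point has $|v(c)|\le Q$.** A point of the active component of $E_{\Lambda_*}$ that is outside $E_Q$ has $|\zeta|\ge Q/2-1$. Its image has $\zeta>Q$, and so is not in $E_Q\cap S^k$. By Step 3, every point outside $E_Q$ that maps into $E_Q\cap S^k$ therefore has $|\varphi'|>\Lambda_*$. Lemma 8(a), together with $\Delta\ge2/(L\ell)$, gives
$$|S^{2k}\setminus E_Q|\le13\,\Delta Q/\Lambda_*.\tag{5}$$

Split $S^{3k}$ into two sets. The first consists of points that are outside $E_Q$ at some time $j\le n$. At the first such time, they lie in the set in (5).

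On $|\zeta|\le Q$, the rescaled map has second derivative at least $1$. So the preimage there of a set of measure $x$ has measure at most $4\sqrt x$. The first set therefore has measure at most $C_n\Delta(Q/\Lambda_*)^{2^{-n}}$.

For each $c$, the values of $u$ with $|v(c)|\le Q$ form an interval of length $2Q\Delta$, and $\Delta\le|E_7|$. By (4), the first set contributes at most $C_nQ(Q/\Lambda_*)^{2^{-n}}V$.

A point $z$ of the second set stays in the active component of $E_Q$ through time $n$. It satisfies $|F''(z)|\ge\ell L^{-1/2}$. The pair $(v(z),\zeta(z))$ is invariant under affine changes of coordinate, so the $\mathcal C^2$ approximation places it in
$$\mathcal K_n=\{(v,\zeta):\ |v|\le Q+1,\ |q_v^j(\zeta)|\le Q\text{ for }0\le j\le n\}.$$
By stationarity and (1), the second set contributes at most $(4p(a)\operatorname{area}(\mathcal K_n)+o(1))V$.

Finally, let $L$, $\Lambda_*$, $n$, $Q$ and $K$ tend to infinity, in that order. The sets $\mathcal K_n$ decrease to a subset of $\mathcal K_\infty$, which has area $27/4$. This proves (2) and Proposition 3. ∎

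### A.3 On Proposition 4

In this subsection, $\lesssim$ hides a deterministic factor $L^{o(1)}$. Choose a compact interval $J$ that contains a neighborhood of $X([0,3T])$ and on which $|f_0'|\ge a_0>0$. Set
$$M=\lceil\ell^4\rceil,\qquad\rho=\frac r{6k},\qquad\gamma=\frac1{24m}.$$

Let $\nu$ be the first time $n$ at which either $x_n\notin J$, or $|y_n-y_i|\le3$ for some $i<n-M$. We count only returns before $\nu$. An *episode* is a maximal sequence of returns whose successive gaps are at most $M$.

Let $\mathcal G$ be the event in Lemma 7(a) for $[y_0-L^5,y_0+L^5]$. On $\mathcal G$, steps before $\nu$ have length at most $L\ell$, so the orbit stays in this interval through time $\nu\wedge H$.

#### A.3.1 The probability of one return

Let $t$ be a stopping time. Let $t^+$ be the next return, provided $t^+\le t+M$ and $t^+<\nu$. Such a return is near one of the preceding $M$ points. If $t^+>t+1$, then $t^+-1$ is fresh. The Gaussian density bound thus gives, for $0<x\le3$,
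$$\mathbb P(t^+\text{ exists},\ d_{t^+}\le x\mid\mathcal F_t)\lesssim\frac x{L\sigma_t}.\tag{6}$$
A probability is at most one, so the right side may be raised to any power in $(0,1]$. Integrating over $x$, we obtain for fixed $0\le\alpha<\alpha'\le1$
$$\mathbb E\big[(d_{t^+}\wedge1)^{-\alpha};\ t^+\text{ exists}\ \big|\ \mathcal F_t\big]\lesssim(L\sigma_t)^{-\alpha'}.\tag{7}$$
If we restrict to $t^+>t+1$, both bounds hold with $\sigma_t$ replaced by $1$.

#### A.3.2 Episodes are short

**Claim.** *For each $n\le H$, the probability that $\mathcal G$ holds and an episode starts at $n\le\mu$ and has more than $3k+1$ returns is $\lesssim L^{-3-3\gamma}$.*

We split into four cases. In each we find a return time $t_*$, which is a stopping time and is among the first $3k+1$ returns of the episode. We also find an event $\mathcal A\in\mathcal F_{t_*}$ that covers the case on $\mathcal G$, with
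$$\mathbb P(\mathcal A,\ d_{t_*}\le x)\lesssim x^{1/2}L^{-3+3\gamma}\qquad(1/L\le x\le3).\tag{8}$$

This suffices. If $d_{t_*}>L^{-1/(2m)}$, then Lemma 7(b) and (6) show that a further return has conditional probability $\lesssim L^{-1/2}$. So the probability of $\mathcal A$ and a further return is
$$\lesssim L^{-3+3\gamma}\big(L^{-1/(4m)}+L^{-1/2}\big)\lesssim L^{-3-3\gamma}.$$

Let $t_1=n<t_2<t_3$ be the first three returns of the episode, and put $D_i=d_{t_i}\wedge1$. All times in $[t_1-M,t_1)$ are fresh, and any two fresh points are more than $3$ apart. Hence at most one earlier point is within distance $1$ of $y_{t_1}$, and at most two are within distance $1$ of $y_{t_2}$.

Let $D_2'$ be the second smallest distance from $y_{t_2}$ to an earlier point, capped at $1$. Lemma 7(b) gives $\sigma_{t_1}\ge cD_1$ and $\sigma_{t_2}\ge cD_2D_2'$. With each expectation restricted to the event that the return exists, (7) gives
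$$\begin{aligned}
\mathbb E[D_3^{-1/2}\mid\mathcal F_{t_2}]&\lesssim(LD_2D_2')^{-(1-2\gamma)},\\
\mathbb E[D_2^{-(1-2\gamma)}\mid\mathcal F_{t_1}]&\lesssim(LD_1)^{-(1-\gamma)},\\
\mathbb E[D_1^{-(1-\gamma)}\mid\mathcal F_{t_1-1}]&\lesssim L^{-1}.
\end{aligned}\tag{9}$$
In Cases 1–3 we take $t_*=t_3$ and show $\mathbb E[D_3^{-1/2};\mathcal A]\lesssim L^{-3+3\gamma}$. This implies (8) by Markov's inequality.

**Case 1: $D_2'>\rho$.** Then $1/D_2'\lesssim1$, and we apply the three lines of (9) in turn.

In the remaining cases $D_2'\le\rho$. The two points within $\rho$ of $y_{t_2}$ must then be $y_{t_1}$ and a fresh point $y_j$ with $t_1-M\le j<t_1$. Thus $D_1=|y_{t_1}-y_j|\le2D_2'$, and the first line of (9) is $\lesssim(LD_1D_2)^{-(1-2\gamma)}$.

**Case 2: $t_2>t_1+1$.** The second line of (9) improves to $L^{-1}$. The third line then absorbs the factor $D_1^{-(1-2\gamma)}$.

**Case 3: $t_2=t_1+1$ and $j\le t_1-2$.** Here $j+1$ is fresh, so $|y_{j+1}-y_j|>3$, while $|y_{t_2}-y_j|\le\rho$. On $\mathcal G$,
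$$L|F(y_j)|=|y_{j+1}-y_j|\le2|y_{j+1}-y_{t_2}|=2|\varphi(y_j)-\varphi(y_{t_1})|\le4L\ell D_1 .$$
Include the resulting inequality $|F(y_j)|\le4\ell D_1$ in the definition of $\mathcal A$. It implies
$$D_1^{-(1-2\gamma)}\lesssim W:=\sum_{\substack{t_1-M\le i\le t_1-2\\ i\text{ fresh}}}|F(y_i)|^{-(1-2\gamma)}.$$
The variable $W$ is $\mathcal F_{t_1-1}$-measurable. Also $\mathbb EW\lesssim1$, because $F(y_i)$ has a bounded conditional density at a fresh time. Replace the extra factor by $W$ and apply the last two lines of (9).

**Case 4: $t_1=j+1$ and $t_2=j+2$.** Let $e>j$ be the first time at which $y_e$ is farther than $2\rho$ from all of $y_j,\dots,y_{e-1}$. In this case $e\ge j+3$. If $e>j+3k$, then $y_j$ lingers, which contradicts $j<\mu$. So the event
$$\mathcal B=\{j+3\le e\le j+3k\}$$
holds. This event, and the displacement $Z=y_e-y_j$ on it, depend only on $F(y_j+\cdot)$ on $[-1,1]$.

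On $\mathcal B$, the first two iterates of $y_j$ stay within distance $1$ of it. By Lemma 7(b),
$$\mathbb P_0(\mathcal B)\le\int_{-1}^1\frac CL\min\Big\{1,\frac C{L|z|}\Big\}dz\lesssim L^{-2}.$$
By Lemma 7(d), the same bound holds given $\mathcal F_j$, when $j$ is fresh and $x_j\in J$.

If $d_e>2\rho$, let $t_*$ be the next return after $e$. Then $\sigma_e\ge c\rho^m\ge L^{-o(1)}$, and (6) bounds the probability in (8) by $\lesssim xL^{-3}$.

If $d_e\le2\rho$, let $t_*=e$. The point nearest to $y_e$ is then some $y_i$ with $j-M\le i<j$. The time $j-1$ is fresh, so given $\mathcal F_{j-1}$, $y_j$ has density at most $C/L$. Lemma 7(d) replaces the law of $(\mathcal B,Z)$ by one that does not depend on $y_j$. Up to a negligible error, the conditional probability of the event in (8) is
$$\lesssim\frac1L\sum_{j-M\le i<j}\int\mathbb P_0\big(\mathcal B,\ |y+Z-y_i|\le x\big)\,dy\le\frac{2Mx}L\,\mathbb P_0(\mathcal B)\lesssim xL^{-3}.$$
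This proves (8) in all cases, and hence the Claim.

#### A.3.3 Conclusion

Since $H=\mathcal O(L^3)$, a union bound shows that, with probability tending to one, every episode starting by time $\mu\wedge H$ has at most $3k+1$ returns. Each episode starts immediately after a fresh time, so the expected number starting by time $H$ is $\lesssim N/L$. By Markov's inequality, with probability tending to one, there are at most $NL^{-1/2}$ returns before $\nu$ and up to $\mu\wedge H$.

Consider the first $H$ of the i.i.d. values of $G$ at fresh times. Outside an event of negligible probability, every block of $q$ consecutive values has a sum of modulus at most $\ell\sqrt q$, for all $q$. We work on these events and on $\mathcal G$.

Let $n\le\nu\wedge\mu\wedge H$ and $M<q\le n$. Among the times $n-q,\dots,n-1$ there are at most $(3k+1)(q/M+1)=\mathcal O(q/\ell^2)$ returns. Since $f_0'$ has constant sign on $J$,
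$$|y_n-y_{n-q}|\ge L\big(a_0q-\ell\sqrt q-\mathcal O(q/\ell)\big)>3 .$$
So $\nu\le\mu\wedge H$ is possible only if $x_\nu\notin J$.

For the same range of $n$, write
$$x_n=x_0-\eta\sum_{i<n}f_0'(x_i)-\eta\sum_{i<n}G(y_i).$$
By Doob's inequality, the fresh times contribute $\mathcal O(\eta\sqrt N)$ in probability to the last term, uniformly in $n$. The returns contribute at most $\eta N\ell L^{-1/2}$. Both are $o(\eta N)$.

Since $\eta N\le1$, Gronwall's inequality gives $x_n-X(\eta n)=o(\eta N)$ in probability, uniformly over this range. In particular $x_n\in J$. Hence $\nu>\mu\wedge H$ with probability tending to one, and both assertions follow. ∎

### A.4 On Theorem 5

Fix $T$, and take $H$ and $J$ as above. The event $\{n\text{ fresh},\ \mu\ge n\}$ belongs to $\mathcal F_n$. Indeed, if $n$ is fresh, an earlier point $y_i$ can linger only if $i+3k<n$.

For $t\le2T$, Proposition 3 gives
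$$\mathbb P(\mu\le Nt,\ x_\mu\in J)=\mathbb E\sum_{n\le Nt}\mathbf 1\{n\text{ fresh},\ \mu\ge n,\ x_n\in J\}\,\big(\kappa(f_0'(x_n))+o(1)\big)\frac\ell{L^3}.\tag{10}$$
The sum is bounded by a constant. By Proposition 4, at a cost of $o(1)$ we may drop freshness and membership in $J$, and replace $x_n$ by $X(\eta n)$. Thus $U(t)=\mathbb P(\mu>Nt)$ satisfies
$$1-U(t)=\theta\int_0^t\kappa\big(f_0'(X(bt'))\big)U(t')\,dt'+o(1)$$
uniformly on $[0,2T]$. Gronwall's inequality gives $U(t)\to\mathbb P(\mathcal T>t)$.

Repeating (10) with the second formula of Proposition 3 yields
$$\mathbb P\big(\mu\le Nt,\ y_\mu\text{ is $\delta$-trapped},\ s\in B\big)\to\pi(B)\,\mathbb P(\mathcal T\le t).\tag{11}$$
Taking $B=(0,3)$ shows that, outside an event of probability $o(1)$, $\mu\le2NT$ implies that $y_\mu$ is $\delta$-trapped. In that case $\tau=\mu$. Indeed, all later points lie within $L^{-1/2}$ of $y_\mu$, and all earlier points are more than $3$ away from it.

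If instead $\mu>2NT$ and $\tau\le NT$, then every time in $(NT,2NT]$ is a return. By Proposition 4, this has probability $o(1)$.

So with probability tending to one, either $\tau=\mu$ or both exceed $NT$. Since $T$ is arbitrary and $\epsilon=o(\eta N)$, part (i) follows from the limit of $U$ and Proposition 4.

By Condition B, the flow $X$ is bounded, so $\kappa(f_0'(X))$ is bounded away from zero. If $\theta>0$, then $\mathcal T$ is almost surely finite. Letting $t\to\infty$ in (11) gives the trapping assertion, and (11) itself gives the joint limit law. Finally, by Definition 1, a trapped orbit converges exactly when $s<2$, and
$$\pi((0,2))=\frac2{27}\Big(2+\frac83\Big)=\frac{28}{81}.\qquad\blacksquare$$
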